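\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath, amssymb, amsfonts, amsthm}
\usepackage{algorithm, algpseudocode}
\newcommand\E{\mathbb{E}}
\newcommand\R{\mathbb{R}}
\newcommand\Prob{\mathbb{P}}
\newcommand\one{\mathbf{1}}
\newcommand\MSE{\mathrm{MSE}}
\newcommand\ip[2]{\langle #1,#2\rangle}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\begin{document}

\title{Adaptively Optimised Importance Samplers\\ without Variance Assumptions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Perello and Akyildiz bounded the mean-squared error of importance samplers whose proposal is tuned by Adam or AdaGrad. They assumed a smooth, strongly convex $\chi^2$ objective and bounded stochastic gradients. We remove these assumptions for exponential family proposals. Truncating one of the two weight factors in the gradient leads to an explicit oracle inequality that holds even when the $\chi^2$-divergence is infinite. After a finite burn-in, the cost of adaptation disappears from the bound, also for Adam with a constant learning rate and long enough memory. The burn-in is linear in a quantile of the weights. For Gaussian proposals in high dimension, no algorithm can improve its exponent. Finally, if the weights have four moments near the optimal proposal, a clipped version brings the $\chi^2$-divergence within $\mathcal O(1/(NT))$ of its minimum, using $T$ iterations of $N$ particles.
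\end{abstract}

\section{Introduction}
\IEEEPARstart{I}{mportance} sampling estimates expectations under a target $\pi$ by weighting draws from a proposal, and adaptive importance sampling (AIS) learns the proposal from earlier draws; see \cite{Bugallo} for a review. One approach is to choose a parametric proposal $q_\theta$ and minimise the variance of the weights by stochastic approximation \cite{Arouna,LapeyreLelong}. This variance is the $\chi^2$-divergence between $\pi$ and $q_\theta$, and it is convex in the natural parameter of an exponential family \cite{RyuBoyd}. Akyildiz and M\'iguez \cite{AM} called such methods optimised adaptive importance samplers (OAIS). They bounded the mean-squared error (MSE) in terms of the number of particles $N$ and the number of iterations $T$.

Gradients of the $\chi^2$-divergence can be enormous, so Perello and Akyildiz \cite{PA} proposed to drive OAIS with AdaGrad \cite{Duchi} or Adam \cite{KingmaBa}. They named this AdaOAIS. Their bounds, derived from \cite{Defossez}, exceed the bound for the best proposal by $\mathcal O(\log T/(N\sqrt T))$ for AdaGrad, and by a term that does not vanish for Adam. They assume almost surely bounded gradients, which fails already for a Gaussian target and Gaussian proposals. Later analyses of these optimisers allow heavy-tailed noise \cite{Chezhegov,Liu}, but still need a moment of order above one at every parameter. In importance sampling, the objective is often infinite on a large part of the parameter space, and there the gradient estimate need not have a mean. For a \emph{fixed} proposal, error bounds without a finite variance are known \cite{CD,BlockShetty}. Here we obtain such bounds for AdaOAIS.\\

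\noindent\textbf{Contribution.} Theorem~\ref{thm:main} is an oracle inequality for Adam and AdaGrad with no assumption of strong convexity, smoothness, bounded gradients or finite variance. Its leading term is smaller than the one in \cite{PA}. Corollary~\ref{cor:burn} shows that, after an explicit burn-in, the MSE obeys the bound for the best proposal with no additional term. Theorem~\ref{thm:sharp} shows that the burn-in has the optimal exponent for Gaussian proposals. Theorem~\ref{thm:fast} gives the rate $1/(NT)$ for the $\chi^2$-divergence itself under a purely local condition. We project the iterates onto a compact set, as in \cite{AM}. The gradient of \cite{PA} is a special case of the one in Theorem~\ref{thm:main}, but our results for infinite $\chi^2$-divergence use truncation or clipping.\\

\noindent\textbf{Notation.} The target is $\pi=\Pi/Z$, where $\Pi$ can be evaluated and $Z=\int\Pi$. We identify densities with their measures. The test function $\phi$ is bounded, and $(\phi,\pi):=\E_\pi\phi$. The parameter set $\Theta\subset\R^d$ is compact and convex, with diameter at most $D$. The Euclidean norm is $|\cdot|$, and $|z|_P^2:=z^\top Pz$. We write
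\[
W_\theta:=\Pi/q_\theta,\qquad w_\theta:=\pi/q_\theta,\qquad s_\theta:=-\nabla_\theta\log q_\theta .
\]

\section{Technical Background}
Given independent $x^{(1)},\dots,x^{(N)}\sim q_\theta$, the self-normalised estimator is
\[
(\phi,\pi_\theta^N):=\frac{\sum_i W_\theta(x^{(i)})\phi(x^{(i)})}{\sum_i W_\theta(x^{(i)})},
\]
with $0/0:=0$. Put $\MSE(\theta):=\E|(\phi,\pi)-(\phi,\pi^N_\theta)|^2$. If $\theta$ is random, the particles are drawn conditionally on $\theta$ and the expectation covers both. By \cite[Theorem~2.1]{Agapiou},
\begin{equation}\label{eq:classical}
\MSE(\theta)\le\frac{4\|\phi\|_\infty^2\,\rho(\theta)}{N},\qquad \rho(\theta):=\E_\pi w_\theta=1+D_{\chi^2}(\pi\|q_\theta),
\end{equation}
for fixed $\theta$. OAIS minimises $R:=Z^2\rho$, and estimates $\nabla R(\theta)$ by the sample mean of $W_\theta^2s_\theta$.

Let $\rho^\star:=\inf_\Theta\rho$. The two theorems of \cite{PA} have the form
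\begin{equation}\label{eq:old}
\min_{k\le T}\MSE(\theta_k)\le\frac{4\|\phi\|_\infty^2}{N}\big(\rho^\star+f(T)\big).
\end{equation}
There $f(T)=\mathcal O(\log T/\sqrt T)$ for AdaGrad, while for Adam $f(T)$ has a positive limit. The hypotheses are that $R$ is strongly convex and smooth, and that the gradient estimates are unbiased and bounded by a constant $K$. These can hold together only on a bounded parameter set, so our restriction to bounded $\Theta$ loses nothing in comparison.

We replace $\rho$ by a function that treats large weights more mildly. For $\ell\in[1,\infty]$, let
\[
F_\ell(t):=\begin{cases}t,&t\le\ell,\\ \ell+\ell\log(t/\ell),&t>\ell,\end{cases}
\qquad \rho_\ell(\theta):=\E_\pi F_\ell(w_\theta),\qquad \rho_\ell^\star:=\inf_\Theta\rho_\ell .
\]
The map $y\mapsto F_\ell(e^y)$ is increasing and convex, with derivative $\min(e^y,\ell)$. Since $\E_\pi\log w_\theta\ge0$, Jensen's inequality gives $1\le\rho_\ell\le\rho_\infty=\rho$. For $\ell<\infty$, the value $\rho_\ell(\theta)$ is finite whenever the Kullback--Leibler divergence $\mathrm{KL}(\pi\|q_\theta)$ is. The next lemma sharpens \eqref{eq:classical}. Its proof splits the weights at a threshold, as in \cite{CD}.

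\begin{lemma}\label{lem:mse}
For every fixed $\theta$ and every $\ell\in[5N,\infty]$,
\[
\MSE(\theta)\le\frac{4\|\phi\|_\infty^2}{N}\Big(\rho_\ell(\theta)-\frac12\Big).
\]
\end{lemma}
\begin{proof}See Appendix.\end{proof}

\section{Truncated AdaOAIS}
Fix a level $\lambda\in(0,\infty]$ and put $\ell:=\lambda/Z$. The particles used for the gradient are drawn from a density $p_\theta$. In the \emph{plain} version, $p_\theta=q_\theta$. In the \emph{defensive} version, $p_\theta=(q_\theta+\nu)/2$ for a fixed density $\nu$, following \cite{Hesterberg}. The gradient estimate is
\begin{equation}\label{eq:grad}
g_k:=\frac1N\sum_{i=1}^N\Big(\frac{\Pi}{p_{\theta_k}}\,\min(W_{\theta_k},\lambda)\,s_{\theta_k}\Big)(x_k^{(i)}),\qquad x^{(i)}_k\sim p_{\theta_k}\ \text{independently}.
\end{equation}
The plain version with $\lambda=\infty$ is the usual OAIS gradient. Truncation of importance weights is well established \cite{Ionides,KM}. What matters here is that only one of the two factors is truncated. The other still changes the measure exactly, so the mean of $g_k/Z^2$ is a subgradient of $\rho_\ell$. Particles with weight above $\lambda$ then contribute as in the cross-entropy method \cite{RK}.

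\begin{algorithm}[t]
\caption{Truncated AdaOAIS}\label{alg}
\begin{algorithmic}[1]
\State Choose $\theta_0\in\Theta$, a level $\lambda$, and $\alpha,\varepsilon>0$.
\For{$k=0,\dots,T-1$}
\State Compute $g_k$ by \eqref{eq:grad}, and then $m_k$ and $P_k$.
\State Set $\theta_{k+1}=\arg\min_{\theta\in\Theta}|\theta-\theta_k+P_k^{-1}m_k|_{P_k}$.
\EndFor
\State Report $(\phi,\pi^N_{\bar\theta_T})$, where $\bar\theta_T=T^{-1}\sum_{k<T}\theta_k$.
\end{algorithmic}
\end{algorithm}

The method is Algorithm~\ref{alg}, with one of the following two choices of $m_k$ and $P_k$. Squares and roots of vectors are taken entrywise.\\

\noindent\textbf{Adam OAIS.} Let $0\le\beta_1<\beta_2<1$ and $h_k:=\sum_{i=0}^k\beta_2^i$. Set
\[
m_k=(1-\beta_1)\sum_{i=0}^k\beta_1^{k-i}g_i,\qquad
\hat v_k=\frac1{h_k}\sum_{i=0}^k\beta_2^{k-i}g_i^2,\qquad
P_k=\frac{1-\beta_1^{k+1}}{t_k}\,\mathrm{diag}\big(\sqrt{\hat v_k}+\varepsilon\big).
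\]
This is Adam with both bias corrections. Unless stated otherwise, the learning rate is $t_k=\alpha/\sqrt{h_k}$, which decreases to $\alpha\sqrt{1-\beta_2}$.\\

\noindent\textbf{AdaGrad OAIS.} Set $m_k=g_k$ and $P_k=\alpha^{-1}\mathrm{diag}\big((\sum_{i\le k}g_i^2)^{1/2}+\varepsilon\big)$. In all formulas below, AdaGrad corresponds to $\beta_1=0$ and $\beta_2=1$.\\

Both optimisers enter the bounds through
\[
n:=\min\Big\{T,\frac1{1-\beta_2}\Big\},\qquad
\Gamma:=\frac{15\sqrt d}{(1-\beta_1)^2}\Big(\frac{D^2}{\alpha}+\alpha\Big).
\]
Thus $n=T$ for AdaGrad, and also for Adam if $\beta_2\ge1-1/T$.

\section{Convergence rates}
The assumption for the main theorem concerns the proposals only.

\begin{assumption}\label{ass:family}
The densities $q_\theta$ are positive on the state space. For each $x$, the map $\theta\mapsto\log q_\theta(x)$ is concave and continuously differentiable on a convex neighbourhood of $\Theta$.
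\end{assumption}

This holds for any exponential family $q_\theta(x)=h(x)\exp(\ip{\theta}{S(x)}-A(\theta))$ with $h>0$, when $\Theta$ lies in the interior of the natural parameter space. In that case $s_\theta=\nabla A(\theta)-S$.

For numbers $\tau,\Lambda>0$, which the algorithm does not use, define
\begin{gather*}
B_\theta:=\{\pi/p_\theta\le\tau,\ |s_\theta|\le\Lambda\},\qquad
\eta:=\sup_{\theta\in\Theta}\E_\pi\big[\min(w_\theta,\ell)\,|s_\theta|\,\one_{B_\theta^c}\big],\\
J:=\Gamma^2\Big(\Lambda\sqrt{\kappa(1+\tau/N)}+\varepsilon\sqrt d/Z^2\Big)^2 ,
\end{gather*}
where $\kappa:=\min(\ell,\tau)$ in the plain version and $\kappa:=\ell$ in the defensive version.

\begin{theorem}[Oracle inequality]\label{thm:main}
Let Assumption~\ref{ass:family} hold and let $\lambda\in[5NZ,\infty]$. For every target, every $\theta_0\in\Theta$, all $N,T\ge1$ and all $\tau,\Lambda>0$, Adam OAIS and AdaGrad OAIS satisfy
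\begin{equation}\label{eq:main}
\max\Big\{\MSE(\bar\theta_T),\ \frac1T\sum_{k<T}\MSE(\theta_k)\Big\}
\le\frac{4\|\phi\|_\infty^2}{N}\Bigg(\rho_\ell^\star-\frac12+\sqrt{\frac{\rho_\ell^\star J}{n}}+\frac{2J}{n}+2\Gamma\eta\Bigg).
\end{equation}
For Adam with the constant learning rate $t_k=\alpha\sqrt{1-\beta_2}$, the same holds with $C/T$ added inside the bracket, where $C$ does not depend on $T$.
\end{theorem}
\begin{proof}See Appendix.\end{proof}

The left side of \eqref{eq:main} is at least the left side of \eqref{eq:old}. The half unit gained in Lemma~\ref{lem:mse} absorbs the last three terms once they are small, which gives the following.

\begin{corollary}[Finite burn-in]\label{cor:burn}
In the setting of \eqref{eq:main}, suppose that
\begin{equation}\label{eq:burn}
\Gamma\eta\le\tfrac1{16}\qquad\text{and}\qquad n\ge64\,\rho_\ell^\star J .
\end{equation}
Then
\begin{equation}\label{eq:oracle}
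\max\Big\{\MSE(\bar\theta_T),\ \min_{k<T}\MSE(\theta_k)\Big\}\le\frac{4\|\phi\|_\infty^2}{N}\Big(\rho_\ell^\star-\frac18\Big)\le\frac{4\|\phi\|_\infty^2\,\rho^\star}{N}.
\end{equation}
With the constant learning rate, \eqref{eq:burn} implies \eqref{eq:oracle} for all large $T$. Finite $\tau,\Lambda$ with $\Gamma\eta\le1/16$ exist in each of the following cases:
\begin{enumerate}
\item[(a)] $\lambda<\infty$ and $\E_\pi\sup_\theta|s_\theta|<\infty$. For an exponential family, this only asks that $\E_\pi|S|<\infty$.
\item[(b)] $\lambda=\infty$, the version is plain, and $\E_\pi\sup_\theta w_\theta|s_\theta|<\infty$. For an exponential family, it suffices that $\rho$ be finite on a neighbourhood of $\Theta$.
\end{enumerate}
\end{corollary}
\begin{proof}See Appendix.\end{proof}

So \eqref{eq:old} holds with $f(T)=0$ after the burn-in. For Adam this needs $\beta_2$ close enough to one, but $\beta_2$ need not depend on $T$. Case (b) covers the unmodified gradient of \cite{PA}.

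The quantity left to understand is the length of the burn-in. In the plain version with $\lambda=5NZ$, we have $\kappa(1+\tau/N)\le6\tau$. For small $\varepsilon$, the burn-in is therefore
\[
T=\mathcal O\big(\Gamma^2\Lambda^2\rho_\ell^\star\,\tau\big).
\]
For comparison, suppose that $Z=1$ and that the largest weight is $\tau$, so that $K$ is of order $\tau^2$. The AdaGrad bound of \cite{PA} contains a term of order $K^2/\sqrt T$. With its other constants fixed, that term is of order one only when $T$ reaches order $\tau^8$. The standard regret bound $K/\sqrt T$ \cite{Duchi} needs order $\tau^4$.

Moreover, our $\tau$ is only an upper quantile of $\pi/p_\theta$ under $\pi$. When the log-weight concentrates under $\pi$, the logarithm of this quantile is close to $\mathrm{KL}(\pi\|p_\theta)$. This is the scale found in \cite{CD} for a single fixed proposal. In the defensive version, $\pi/p_\theta\le2\pi/\nu$. Taking $\nu=q_{\theta_0}$, one then needs a quantile of the initial weights only.

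The level $\lambda$ requires an upper bound on $Z$, which a pilot run can supply. Suppose that $\pi(\pi/p_{\theta_0}\le\tau)\ge1/2$. Take at least $8\log(8N)$ independent blocks of at least $64\tau$ draws from $p_{\theta_0}$. Let $\hat Z$ be a median of the block means of $\Pi/p_{\theta_0}$, and set $\lambda=20N\hat Z$. If \eqref{eq:burn} holds with $\ell=160N$, then $\MSE(\bar\theta_T)\le4\|\phi\|_\infty^2\rho^\star_{160N}/N$. We prove this together with Corollary~\ref{cor:burn}.

The next result shows that the burn-in is in general unavoidable.

\begin{theorem}[Optimal burn-in]\label{thm:sharp}
Fix $a,\zeta>0$ and let $d\to\infty$ with $\log N=o(d)$. Let $q_\theta=\mathcal N(\theta,I_d)$ and $\Theta=\{|\theta|\le a\sqrt d\}$. Let $\mathcal P_d$ be the set of targets with $Z=1$ and $\rho^\star\le2$, and put
\[
T_d:=(1+a^2)^{d/2}.
\]
\begin{enumerate}
\item[(i)] Run the defensive version with $\nu=\mathcal N(0,(1+a^2)I_d)$, $\lambda=5N$, $n=T$ and fixed $\alpha,\beta_1,\varepsilon$. For all large $d$, the bound \eqref{eq:oracle} holds for every $\pi\in\mathcal P_d$ and every $T\ge e^{\zeta d}T_d$.
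\item[(ii)] Consider any randomised algorithm that accesses the target through at most $e^{-\zeta d}T_d$ adaptively chosen evaluations. There are targets in $\mathcal P_d$ on which, with probability tending to one, every evaluation returns zero.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix.\end{proof}

Below the threshold, then, no AIS scheme of this kind finds a single particle of positive weight. Since $N=e^{o(d)}$, the threshold is the same whether we count iterations or evaluations. The exponent $\frac12\log(1+a^2)$ is the capacity of the Gaussian channel, and the proof of (ii) uses the spherical cap geometry of \cite{Shannon}.

Corollary~\ref{cor:burn} does not say how closely the proposal approaches the minimiser of $\rho$. It is observed in \cite{PA} that their Adam bound would decay like $1/T$ were it not for its non-vanishing term. We prove this rate for both optimisers under a local condition.

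\begin{assumption}\label{ass:local}
The proposals form a minimal exponential family with $h>0$, and $\Theta$ lies in the interior of its natural parameter space. The function $\rho$ has a minimiser $\theta^\star$ in the interior of $\Theta$, and $\E_{q_\theta}w_\theta^4<\infty$ for all $\theta$ in some neighbourhood of $\theta^\star$.
\end{assumption}

\begin{theorem}[Fast rate]\label{thm:fast}
Let Assumption~\ref{ass:local} hold. Run the plain version of Adam OAIS or AdaGrad OAIS with $\lambda=\infty$, $n=T$ and $\varepsilon\le N^{-1/2}$, replacing $g_k$ by
\[
\tilde g_k:=g_k\min\{1,b/|g_k|\},\qquad b:=\sqrt{T/N}.
\]
There is a constant $C$, depending only on $\Pi$, the family, $\Theta$, $\alpha$ and $\beta_1$, such that for every $\theta_0\in\Theta$, $N\ge1$ and $T\ge CN$,
\[
\E\min\{\rho(\bar\theta_T)-\rho^\star,\,N\}\le\frac{C}{NT}
\qquad\text{and}\qquad
\MSE(\bar\theta_T)\le\frac{4\|\phi\|_\infty^2}{N}\Big(\rho^\star-\frac12+\frac{C}{NT}\Big).
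\]
\end{theorem}
\begin{proof}See Appendix.\end{proof}

That averaging yields a $1/T$ rate under global noise bounds is classical \cite{PJ,Bach}, and clipping is a standard tool for heavy tails \cite{Gorbunov,Chezhegov}. The point of Theorem~\ref{thm:fast} is that nothing is assumed about the weights away from $\theta^\star$, so $\rho(\theta_0)=\infty$ is allowed. This is possible because large gradient estimates push the parameter towards $\theta^\star$, up to an error whose mean does not depend on $\theta$; see \eqref{eq:inward}.

\section{Examples}
\begin{example}[Gaussian target]
Let $\pi=\mathcal N(\mu_\pi,\Sigma_\pi)$ and use Gaussian proposals $\mathcal N(\mu,\Sigma)$, as in the first experiment of \cite{PA}. We work in natural parameters. Here $\rho=\infty$ whenever $2\Sigma_\pi^{-1}-\Sigma^{-1}$ is not positive definite. Even at $\theta^\star$, the gradient $Z^2s_{\theta^\star}$ of a single particle is unbounded. The theorems of \cite{PA} therefore do not apply. Corollary~\ref{cor:burn}(a) does, and it also covers the mixture and logit-normal targets of \cite{PA}, since $\E_\pi|S|<\infty$ in each case. Theorem~\ref{thm:fast} applies to the Gaussian target when $\theta^\star$ is interior to $\Theta$, because
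\[
\E_{q_\theta}w_\theta^4=\exp\big(A(4\theta^\star-3\theta)-4A(\theta^\star)+3A(\theta)\big)
\]
is finite near $\theta^\star$.
\end{example}

\begin{example}[Student target]
Let $\pi$ be a Student distribution with more than two degrees of freedom, with Gaussian proposals. Then $\rho\equiv\infty$, and any bound in terms of $\rho^\star$ is empty. Corollary~\ref{cor:burn}(a) with $\lambda=5NZ$ gives the bound $4\|\phi\|_\infty^2\rho^\star_{5N}/N$ after a finite burn-in. This tends to zero as $N\to\infty$ by dominated convergence, since $F_\ell(t)/\ell\le1+\log^+t$.
\end{example}

\begin{example}[Distant start]
Truncation helps even when the weights are bounded. Let $\Pi=\one_{[0,1]}$, $q_\theta=\mathcal N(\theta,1)$, $\Theta=[0,D]$ and $\theta_0=D$. Run plain AdaGrad OAIS with fixed $N,\alpha,\varepsilon$, and let $D\to\infty$. We have $\rho^\star\le5$, and $\eta=0$ for $\tau=3e^{D^2/2}$ and $\Lambda=D$. With $\lambda=5N$, the burn-in \eqref{eq:burn} is $\exp(D^2/2+\mathcal O(\log D))$. The exponent is sharp: the iterate does not move until a particle lands in $[0,1]$, and each does so with probability at most $e^{-(D-1)^2/2}$.

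With $\lambda=\infty$, the first nonzero gradient is at least $e^{(D-1)^2}/N$, and it stays in the denominator. Fix $\gamma\in(0,1)$. No step exceeds $\alpha$, and a step from a point $\theta\le\gamma D$ has length at most $7\alpha NDe^{\gamma^2D^2-(D-1)^2}$. Reaching $\gamma D/2$ thus takes at least $\exp((1-\gamma^2)D^2-\mathcal O(D))$ iterations. At any earlier iteration, all $N$ weights vanish with probability tending to one. As $\gamma$ is arbitrary, the unmodified gradient needs at least twice the exponent.
\end{example}

\section{Conclusion}
With one weight factor truncated, Adam OAIS and AdaGrad OAIS reach the MSE bound of the best proposal after finitely many iterations, whether or not the weights have a variance. The burn-in is governed by a quantile of the weights. We have shown it to be optimal only to first order in the exponent, and only for Gaussian proposals. Its polynomial factors, and proposals that are not log-concave in the parameter, remain to be studied.

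\begin{thebibliography}{99}
\bibitem{Bugallo} M. F. Bugallo, V. Elvira, L. Martino, D. Luengo, J. M\'iguez and P. M. Djuri\'c, ``Adaptive importance sampling: The past, the present, and the future,'' \emph{IEEE Signal Process. Mag.}, vol. 34, 2017.
\bibitem{Arouna} B. Arouna, ``Adaptative Monte Carlo method, a variance reduction technique,'' \emph{Monte Carlo Methods Appl.}, vol. 10, 2004.
\bibitem{LapeyreLelong} B. Lapeyre and J. Lelong, ``A framework for adaptive Monte Carlo procedures,'' \emph{Monte Carlo Methods Appl.}, vol. 17, 2011.
\bibitem{RyuBoyd} E. K. Ryu and S. P. Boyd, ``Adaptive importance sampling via stochastic convex programming,'' arXiv:1412.4845, 2014.
\bibitem{AM} \"O. D. Akyildiz and J. M\'iguez, ``Convergence rates for optimised adaptive importance samplers,'' \emph{Stat. Comput.}, vol. 31, 2021.
\bibitem{PA} C. A. C. C. Perello and \"O. D. Akyildiz, ``Adaptively optimised adaptive importance samplers,'' arXiv:2307.09341, 2023.
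\bibitem{Duchi} J. Duchi, E. Hazan and Y. Singer, ``Adaptive subgradient methods for online learning and stochastic optimization,'' \emph{J. Mach. Learn. Res.}, vol. 12, 2011.
\bibitem{KingmaBa} D. P. Kingma and J. Ba, ``Adam: A method for stochastic optimization,'' arXiv:1412.6980, 2014.
\bibitem{Defossez} A. D\'efossez, L. Bottou, F. Bach and N. Usunier, ``A simple convergence proof of Adam and Adagrad,'' \emph{Trans. Mach. Learn. Res.}, 2022.
\bibitem{Chezhegov} S. Chezhegov \emph{et al.}, ``Clipping improves Adam-Norm and AdaGrad-Norm when the noise is heavy-tailed,'' arXiv:2406.04443, 2024.
\bibitem{Liu} Z. Liu, ``Online convex optimization with heavy tails: Old algorithms, new regrets, and applications,'' arXiv:2508.07473, 2025.
\bibitem{CD} S. Chatterjee and P. Diaconis, ``The sample size required in importance sampling,'' \emph{Ann. Appl. Probab.}, vol. 28, 2018.
\bibitem{BlockShetty} A. Block and A. Shetty, ``Partition function estimation under bounded $f$-divergence,'' arXiv:2602.23535, 2026.
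\bibitem{Agapiou} S. Agapiou, O. Papaspiliopoulos, D. Sanz-Alonso and A. M. Stuart, ``Importance sampling: Intrinsic dimension and computational cost,'' \emph{Statist. Sci.}, vol. 32, 2017.
\bibitem{Hesterberg} T. Hesterberg, ``Weighted average importance sampling and defensive mixture distributions,'' \emph{Technometrics}, vol. 37, 1995.
\bibitem{Ionides} E. L. Ionides, ``Truncated importance sampling,'' \emph{J. Comput. Graph. Statist.}, vol. 17, 2008.
\bibitem{KM} E. Koblents and J. M\'iguez, ``A population Monte Carlo scheme with transformed weights and its application to stochastic kinetic models,'' \emph{Stat. Comput.}, vol. 25, 2015.
\bibitem{RK} R. Y. Rubinstein and D. P. Kroese, \emph{The Cross-Entropy Method}. Springer, 2004.
\bibitem{Shannon} C. E. Shannon, ``Probability of error for optimal codes in a Gaussian channel,'' \emph{Bell Syst. Tech. J.}, vol. 38, 1959.
\bibitem{PJ} B. T. Polyak and A. B. Juditsky, ``Acceleration of stochastic approximation by averaging,'' \emph{SIAM J. Control Optim.}, vol. 30, 1992.
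\bibitem{Bach} F. Bach, ``Adaptivity of averaged stochastic gradient descent to local strong convexity for logistic regression,'' \emph{J. Mach. Learn. Res.}, vol. 15, 2014.
\bibitem{Gorbunov} E. Gorbunov, M. Danilova and A. Gasnikov, ``Stochastic optimization with heavy-tailed noise via accelerated gradient clipping,'' arXiv:2005.10785, 2020.
\bibitem{Alacaoglu} A. Alacaoglu, Y. Malitsky, P. Mertikopoulos and V. Cevher, ``A new regret analysis for Adam-type algorithms,'' in \emph{Proc. ICML}, 2020.
\bibitem{SST} N. Srebro, K. Sridharan and A. Tewari, ``Smoothness, low noise and fast rates,'' in \emph{Proc. NIPS}, 2010.
\end{thebibliography}

\appendix[Proofs]

\begin{proof}[Proof of Lemma~\ref{lem:mse}]
Take $\|\phi\|_\infty=1$. Let $B=\{w_\theta\le\ell\}$, $t=\pi(B^c)$ and $r=\E_\pi[w_\theta\one_B]$, so that $\rho_\ell(\theta)\ge r+5Nt$. The MSE never exceeds $4$, so we may assume $\rho_\ell(\theta)\le N+1/2$. Then $\sqrt{r/N}\le5/4$ and $t\le3/10$.

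Let $A_1$ and $A_2$ be the centred sample means of $w_\theta\phi\one_B$ and $w_\theta\one_B$. Then $\E A_1^2\le r/N$ and $\E A_2^2=(r-(1-t)^2)/N$. Hence $Y=|A_1|+|A_2|$ satisfies
\[
\E Y\le2\sqrt{r/N},\qquad \E Y^2\le(4r-2+4t)/N .
\]
Write $\hat\phi=(\phi,\pi_\theta^N)$, and note that $|\hat\phi|\le1$. If all particles lie in $B$, then $\hat\phi\,(1-t+A_2)=(\phi\one_B,\pi)+A_1$, and so
\[
|\hat\phi-(\phi,\pi)|=|\hat\phi\,(t-A_2)+A_1-(\phi\one_{B^c},\pi)|\le Y+2t .
\]
The probability that some particle lies outside $B$ is at most $Nq_\theta(B^c)\le t/5$. Therefore
\[
\MSE(\theta)\le\E(Y+2t)^2+\frac{4t}5
\le\frac{4r-2}{N}+4t\Big(\frac1N+2\sqrt{\frac rN}+t+\frac15\Big)
\le\frac{4r-2}{N}+20t\le\frac{4\rho_\ell(\theta)-2}{N}.\qedhere
\]
\end{proof}

We use the optimisers only through the following deterministic bound. It adapts the regret analysis of \cite{Duchi}, with momentum handled as in \cite{Alacaoglu}.

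\begin{lemma}\label{lem:regret}
Feed either optimiser arbitrary vectors $g_k=g_k'+g_k''$. Then, for all $u\in\Theta$,
\[
\sum_{k<T}\ip{g_k}{\theta_k-u}\le\Gamma\Bigg[\Big(\frac Tn\sum_{k<T}|g_k'|^2\Big)^{1/2}+\sum_{k<T}|g_k''|+\varepsilon\sqrt{dn}\Bigg].
\]
\end{lemma}

\begin{proof}
Sums over $k$ run from $0$ to $T-1$, and quantities with index $-1$ are zero. Write $P_{k,j}$ for the diagonal entries of $P_k$, and let $Q=\sum_k|m_k|^2_{P_k^{-1}}$. The projection is nonexpansive in $|\cdot|_{P_k}$, so
\[
2\ip{m_k}{\theta_k-u}\le|\theta_k-u|_{P_k}^2-|\theta_{k+1}-u|_{P_k}^2+|m_k|^2_{P_k^{-1}},
\qquad \ip{m_k}{\theta_k-\theta_{k+1}}\le|m_k|^2_{P_k^{-1}} .
\]
Also $g_k=m_k+\frac{\beta_1}{1-\beta_1}(m_k-m_{k-1})$, and
\[
\sum_k\ip{m_k-m_{k-1}}{\theta_k-u}=\sum_k\ip{m_k}{\theta_k-\theta_{k+1}}+\ip{m_{T-1}}{\theta_T-u}.
\]
Combining these facts and summing by parts gives
\begin{equation}\label{eq:basic}
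\sum_k\ip{g_k}{\theta_k-u}\le\frac{D^2}2\sum_{j,k}(P_{k,j}-P_{k-1,j})_++\frac{Q+D|m_{T-1}|}{1-\beta_1}.
\end{equation}

Fix $j$, and put $a_k=(\sum_{i\le k}\beta_2^{k-i}g_{i,j}^2)^{1/2}$ and $A_j=a_{T-1}+(1-\beta_2)\sum_ka_k$. We have $\alpha P_{k,j}=z_k+\varepsilon_k$, where $z_k=(1-\beta_1^{k+1})a_k$ and $\varepsilon_k$ is nondecreasing with $0\le\varepsilon_k\le\varepsilon\sqrt n$. Since $a_k\ge\sqrt{\beta_2}\,a_{k-1}$, we have $z_{k-1}-z_k\le(1-\beta_2)a_{k-1}$. The total increase of $z_k$ equals its final value plus its total decrease, so
\[
\sum_k(P_{k,j}-P_{k-1,j})_+\le(A_j+\varepsilon\sqrt n)/\alpha .
\]
Next, $g_{k,j}^2=a_k^2-\beta_2a_{k-1}^2\le2a_k(a_k-\sqrt{\beta_2}\,a_{k-1})$, whence $\sum_kg_{k,j}^2/a_k\le2A_j$. Jensen's inequality gives
\[
m_{k,j}^2\le(1-\beta_1)\sum_{i\le k}\beta_1^{k-i}g_{i,j}^2\le a_k^2 .
\]
Using $a_k\ge\beta_2^{(k-i)/2}a_i$ and $\beta_1/\sqrt{\beta_2}\le\sqrt{\beta_1}$, we obtain
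\[
\sum_k\frac{m_{k,j}^2}{P_{k,j}}\le\frac{\alpha}{1-\beta_1}\cdot\frac{1-\beta_1}{1-\sqrt{\beta_1}}\sum_k\frac{g_{k,j}^2}{a_k}\le\frac{4\alpha A_j}{1-\beta_1}.
\]
We also have $|m_{T-1}|\le\sum_jA_j$ and $2D\le D^2/\alpha+\alpha$. So the right side of \eqref{eq:basic} is at most
\[
\frac{5(D^2/\alpha+\alpha)}{(1-\beta_1)^2}\sum_j(A_j+\varepsilon\sqrt n)\le\frac\Gamma3\big(\mathcal V(g)+\varepsilon\sqrt{dn}\big),
\]
where $\mathcal V(g)=V_{T-1}+(1-\beta_2)\sum_kV_k$ and $V_k=(\sum_{i\le k}\beta_2^{k-i}|g_i|^2)^{1/2}$.

The functional $\mathcal V$ is subadditive. By Cauchy--Schwarz,
\[
\mathcal V(g')\le\big(1+\sqrt{T(1-\beta_2)}\big)\Big(\sum_k|g'_k|^2\Big)^{1/2}\le2\Big(\frac Tn\sum_k|g_k'|^2\Big)^{1/2}.
\]
Finally, the inequality $V_k\le\sum_{i\le k}\beta_2^{(k-i)/2}|g_i|$, applied to $g''$, gives $\mathcal V(g'')\le3\sum_k|g_k''|$.
\end{proof}

Below, $\E_k$ denotes expectation given everything drawn before iteration $k$. Taking expectations in a pathwise regret bound to handle heavy tails follows \cite{Liu}. The self-bounding step is of the type used in \cite{SST}.

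\begin{proof}[Proof of Theorem~\ref{thm:main}]
Dividing $g_k$ and $\varepsilon$ by $Z^2$ leaves the iterates unchanged, so we may take $Z=1$. We may also assume that $\rho_\ell^\star$, $J$ and $\eta$ are finite.

Let $g_k'$ collect the terms of \eqref{eq:grad} with $x_k^{(i)}\in B_{\theta_k}$, and let $g_k''=g_k-g_k'$. Then $\E_k|g_k''|\le\eta$. On $B_\theta$ we have $\min(w_\theta,\ell)\le\kappa$, and everywhere $\min(w_\theta,\ell)\le F_\ell(w_\theta)$. The particles are conditionally independent, so with $\theta=\theta_k$,
\begin{align}
\E_k|g_k'|^2&\le\big|\E_\pi[\min(w_\theta,\ell)s_\theta\one_{B_\theta}]\big|^2+\frac1N\E_\pi\Big[\frac\pi{p_\theta}\min(w_\theta,\ell)^2|s_\theta|^2\one_{B_\theta}\Big]\notag\\
&\le\Lambda^2\kappa\,(1+\tau/N)\,\rho_\ell(\theta_k).\label{eq:self}
\end{align}
Moreover, $\E_k|g_k|\le\kappa\Lambda+\eta$.

By convexity of $y\mapsto F_\ell(e^y)$ and concavity of $\log q_\theta$, wherever $\pi>0$,
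\[
F_\ell(w_\theta)-F_\ell(w_u)\le\min(w_\theta,\ell)\log\frac{q_u}{q_\theta}\le\min(w_\theta,\ell)\ip{s_\theta}{\theta-u}.
\]
For $u\in\Theta$ with $\rho_\ell(u)<\infty$, integration against $\pi$ gives
\begin{equation}\label{eq:subgrad}
\rho_\ell(\theta_k)\le\rho_\ell(u)+\E_k\ip{g_k}{\theta_k-u}.
\end{equation}
In particular, $X:=T^{-1}\sum_{k<T}\E\rho_\ell(\theta_k)$ is finite. Average \eqref{eq:subgrad} over $k$ and apply Lemma~\ref{lem:regret}. Then use Jensen's inequality and \eqref{eq:self}, and take the infimum over $u$. This yields
\[
X\le\rho_\ell^\star+\Gamma\Lambda\sqrt{\frac{\kappa(1+\tau/N)X}{n}}+\Gamma\eta+\frac{\Gamma\varepsilon\sqrt{dn}}T
\le\rho_\ell^\star+\Gamma\eta+\sqrt{\frac{JX}{n}},
\]
where the last step uses $n\le T$ and $X\ge1$. An inequality $X\le y+\sqrt{zX}$ implies $X\le y+z+\sqrt{yz}$. Hence
\[
X\le\rho_\ell^\star+\sqrt{\rho_\ell^\star J/n}+2J/n+2\Gamma\eta .
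\]
The map $\theta\mapsto F_\ell(w_\theta)$ is an increasing convex function of the convex function $\log w_\theta$. So $\rho_\ell$ is convex and $\E\rho_\ell(\bar\theta_T)\le X$. Lemma~\ref{lem:mse}, applied conditionally on $\theta_k$ or on $\bar\theta_T$, now gives \eqref{eq:main}.

With the constant learning rate, $P_k$ is replaced by $f_kP_k$, where $f_k=(1-\beta_2^{k+1})^{-1/2}\ge1$. Inequality \eqref{eq:basic} holds for the new matrices, and the bound on $Q$ remains valid. The first term of \eqref{eq:basic} grows by at most $\frac12D^2\sum_{j,k}(f_k-1)P_{k,j}$. Its expectation is bounded uniformly in $T$, because $\sum_{k\ge0}(f_k-1)<\infty$ and
\[
\alpha\,\E P_{k,j}\le\frac{\kappa\Lambda+\eta}{1-\sqrt{\beta_2}}+\frac{\varepsilon}{\sqrt{1-\beta_2}} .
\]
The argument above therefore applies with $\Gamma\eta+\mathcal O(1/T)$ in place of $\Gamma\eta$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:burn}]
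Under \eqref{eq:burn}, the last three terms in \eqref{eq:main} sum to at most $\frac18+\frac1{32}+\frac18<\frac38$. This proves \eqref{eq:oracle}, and leaves room for $C/T$ when $T$ is large.

By compactness and continuity, $\sup_\theta\pi(x)/p_\theta(x)$ and $\sup_\theta|s_\theta(x)|$ are finite for every $x$. So $\sup_\theta\one_{B_\theta^c}\to0$ pointwise as $\tau,\Lambda\to\infty$. In both (a) and (b), dominated convergence gives $\eta\to0$.

For the last claim in (b), fix $\theta^\circ\in\Theta$ and a small $r>0$, and put $\bar W=\sup_{|u-\theta^\circ|\le2r}W_u$. The map $u\mapsto W_u(x)$ is convex. So $\bar W$ is at most the maximum of $W_u$ over the vertices of a small cube, and $\int\Pi\bar W<\infty$. For the coordinate vectors $e_j$,
\[
W_{\theta\pm re_j}=W_\theta\exp\big(\mp rS_j+A(\theta\pm re_j)-A(\theta)\big).
\]
Thus $W_\theta e^{r|S_j|}\le C\bar W$ when $|\theta-\theta^\circ|\le r$. With a larger constant,
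\begin{equation}\label{eq:dom}
W_\theta(1+|s_\theta|)^3\le C\bar W\qquad\text{for }|\theta-\theta^\circ|\le r .
\end{equation}
Finitely many such balls cover $\Theta$, which proves the claim.

It remains to justify the pilot run, which is the usual median-of-means device. Take $Z=1$. By Markov's inequality, a block mean exceeds $8$ with probability at most $1/8$. The variable $(\pi/p_{\theta_0})\one\{\pi/p_{\theta_0}\le\tau\}$ has mean $\bar m\ge1/2$ and variance at most $\tau\bar m$. By Chebyshev's inequality, a block mean is below $1/4$ with probability at most $1/8$. Hoeffding's inequality then gives $\hat Z\in[1/4,8]$, and so $\ell\in[5N,160N]$, except with probability $1/(8N)$. The quantities $\eta$, $J$ and $\rho_\ell^\star$ are nondecreasing in $\ell$, so \eqref{eq:oracle} holds conditionally on each successful pilot. A failed pilot adds at most $4\|\phi\|_\infty^2/(8N)$ to the MSE.
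\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Fix a small $\gamma\in(0,1)$. Constants $c,C>0$ depend only on $a$ and $\gamma$.

(i) By Fatou's lemma, $\rho$ attains its minimum at some $u\in\Theta$. Cauchy--Schwarz gives $\E_\pi|\psi|\le(2\E_{q_u}\psi^2)^{1/2}$ for every $\psi$. Hence $\E_\pi|s_\theta|^2\le Cd$ for all $\theta\in\Theta$, because $s_\theta(x)=\theta-x$. Consider the conditions
\[
|x-u|^2\ge(1-\gamma)d,\qquad |x|^2\le(1+\gamma)(1+a^2)d,\qquad w_u(x)\le e^{\gamma d}.
\]
By Gaussian concentration, the first two fail with exponentially small probability under $q_u$, and hence also under $\pi$. The third fails with $\pi$-probability at most $2e^{-\gamma d}$ by Markov's inequality. Where all three hold, $|s_\theta|\le C\sqrt d$ and
\[
\frac{\pi}{p_\theta}\le2w_u\frac{q_u}{\nu}=2w_uT_d\exp\Big(\frac{|x|^2}{2(1+a^2)}-\frac{|x-u|^2}2\Big)\le2e^{2\gamma d}T_d .
\]
Take $\tau=2e^{2\gamma d}T_d$ and $\Lambda=C\sqrt d$. By Cauchy--Schwarz, $\eta\le CN\sqrt d\,e^{-cd}$. Since $\Gamma=\mathcal O(d^{3/2})$, we get $\Gamma\eta\to0$ and $64\rho_\ell^\star J\le e^{2\gamma d+o(d)}T_d$, uniformly over $\mathcal P_d$. Choose $\gamma\le\zeta/3$ and apply Corollary~\ref{cor:burn}.

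(ii) For $|u|=a\sqrt d$, let $\pi_u$ be $q_u$ conditioned on
\[
E_u=\big\{x:\ |x|^2\le(1+\gamma)(1+a^2)d,\ \ \ip xu\ge(1-\gamma)a^2d\big\}.
\]
The probability $q_u(E_u)$ does not depend on $u$ and tends to one. For the target $\pi_u$ we have $\rho(u)=1/q_u(E_u)$, so $\pi_u\in\mathcal P_d$ for large $d$.

Draw $u$ uniformly from the sphere. If $x\in E_u$, the cosine of the angle between $x$ and $u$ is at least
\[
c_\gamma=\frac{(1-\gamma)a}{\sqrt{(1+\gamma)(1+a^2)}} .
\]
For fixed $x\ne0$, this cosine has density proportional to $(1-t^2)^{(d-3)/2}$. Substituting $1-t^2=(1-c_\gamma^2)(1-y^2)$ and using $t\ge y$ gives
\[
\Prob(x\in E_u)\le(1-c_\gamma^2)^{(d-1)/2}.
\]
As $\gamma\to0$, $1-c_\gamma^2\to1/(1+a^2)$. So for small $\gamma$ and large $d$, this probability is at most $e^{\zeta d/2}/T_d$.

Run the algorithm with every answer set to zero. Its query points are then independent of $u$. By a union bound, the probability that one of them lies in $E_u$ is at most $e^{-\zeta d/2}$. If none does, this run coincides with the run on $\pi_u$. Hence, for some fixed $u$, all evaluations return zero with probability at least $1-e^{-\zeta d/2}$.
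\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fast}]
Constants $c,C>0$ depend only on the quantities listed in the theorem. The condition $T\ge CN$ lets us assume that $b\ge1$ exceeds any given such constant. Write $\delta=\theta-\theta^\star$ and $\delta_k=\theta_k-\theta^\star$.

\emph{Step 1: near the optimum.} Take $r>0$ small, so that the ball of radius $2r$ about $\theta^\star$ lies in $\Theta$. Put $\mathbb B=\{|\delta|\le r\}$ and $\bar W=\sup_{|u-\theta^\star|\le2r}W_u$. As in the proof of Corollary~\ref{cor:burn}, Assumption~\ref{ass:local} gives $\int\Pi\bar W^3<\infty$ for small $r$, and \eqref{eq:dom} holds on $\mathbb B$. We may therefore differentiate $R=\int\Pi W_\theta$ three times under the integral, with bounded derivatives on $\mathbb B$. By minimality of the family,
\[
\nabla^2R=\int\Pi W_\theta\,(s_\theta s_\theta^\top+\nabla^2A)\succeq\mu I\quad\text{on }\mathbb B
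\]
for some $\mu>0$. With $H=\nabla^2R(\theta^\star)$, it follows that on $\mathbb B$,
\begin{equation}\label{eq:taylor}
\begin{gathered}
\ip{\nabla R(\theta)}{\delta}\ge\mu|\delta|^2,\qquad |\nabla R(\theta)|\le C|\delta|,\qquad |\nabla R(\theta)-H\delta|\le C|\delta|^2,\\
\mu|\delta|^2/2\le R(\theta)-R(\theta^\star)\le C|\delta|^2 .
\end{gathered}
\end{equation}

Suppose that $\theta_k\in\mathbb B$. Then $\E_kg_k=\nabla R(\theta_k)$, and \eqref{eq:dom} gives $\E_k|g_k-\nabla R(\theta_k)|^2\le C/N$. Put $\xi_k=\tilde g_k-\nabla R(\theta_k)$. Clipping is the projection onto the ball of radius $b$, and $|\nabla R(\theta_k)|\le b/2$. Hence $|\xi_k|\le|g_k-\nabla R(\theta_k)|$ and $|\tilde g_k-g_k|\le2|g_k-\nabla R(\theta_k)|^2/b$. Since $1/N=b^2/T$,
\begin{equation}\label{eq:noise}
|\xi_k|\le2b,\qquad|\E_k\xi_k|\le Cb/T,\qquad\E_k|\xi_k|^2\le Cb^2/T .
\end{equation}

\emph{Step 2: away from the optimum.} Let $\theta=\theta_k\notin\mathbb B$, and put
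\[
G=W_\theta^2s_\theta,\qquad U=W_\theta\bar W,\qquad Y=W_\theta^2-W_\theta W_{\theta^\star}\ge-U .
\]
Note that $\E_{q_\theta}U=\int\Pi\bar W$ is finite and does not depend on $\theta$. For every $u\in\mathbb B$, concavity of $\log q_\theta$ and the inequality $\log z\ge1-1/z$ give
\[
\ip G{\theta-u}\ge W_\theta^2\log(q_u/q_\theta)\ge W_\theta^2-W_\theta W_u .
\]
Choosing $u=\theta^\star$, and then $u=\theta^\star+rG/|G|$, we find that pointwise
\begin{equation}\label{eq:inward}
\ip G\delta\ge Y\qquad\text{and}\qquad\ip G\delta\ge r|G|-U .
\end{equation}
Let $Y_i,U_i$ be the values of $Y,U$ at the particles, with means $\bar Y,\bar U$. Averaging the second inequality and multiplying by the clipping factor gives
\begin{equation}\label{eq:inward2}
\ip{\tilde g_k}{\delta}\ge r|\tilde g_k|-\bar U .
\end{equation}
So $\ip{\tilde g_k}\delta$ is at least $\bar Y$ if $|g_k|\le b$, and at least $rb-\bar U$ otherwise. In both cases,
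\[
\ip{\tilde g_k}\delta\ge\frac1N\sum_i\min(Y_i,\,rb-U_i).
\]

Let $E=\{\sup_{u\in\Theta}W_u\le y\}$, with a constant $y$ so large that $\int_{E^c}\Pi\bar W\le\mu r^2/8$. For $rb\ge2y^2$, the function $\min(Y,rb-U)$ equals $Y$ on $E$, and it is at least $-U$ everywhere. With $R_E(u)=\int_E\Pi W_u$, this gives
\[
\E_k\ip{\tilde g_k}\delta\ge R_E(\theta)-R_E(\theta^\star)-\mu r^2/8 .
\]
At $u=\theta^\star+r\delta/|\delta|$, \eqref{eq:taylor} shows that
\[
R_E(u)-R_E(\theta^\star)\ge R(u)-R(\theta^\star)-\mu r^2/8\ge3\mu r^2/8 .
\]
The function $R_E$ is convex and $u$ lies between $\theta^\star$ and $\theta$, so $R_E(\theta)\ge R_E(u)$. Thus $\E_k\ip{\tilde g_k}\delta\ge\mu r^2/4$. By \eqref{eq:inward2}, also $\E_k\ip{\tilde g_k}\delta\ge r\E_k|\tilde g_k|-C$. A convex combination of these two bounds gives a constant $c_0>0$ such that
\begin{equation}\label{eq:drift}
\E_k\ip{\tilde g_k}{\delta_k}\ge2c_0\,(1+\E_k|\tilde g_k|)\qquad\text{whenever }\theta_k\notin\mathbb B .
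\end{equation}

\emph{Step 3: concentration.} Suppose that adapted variables $X_k$ satisfy
\begin{equation}\label{eq:bern}
|X_k|\le M,\qquad \E_kX_k+\E_kX_k^2/M\le M/T .
\end{equation}
Since $e^z\le1+z+z^2$ for $|z|\le1$, we get $\E\exp(\sum_{k<T}X_k/M)\le e$. Hence $\Prob(\sum_{k<T}X_k>2Mt)\le e^{-t}$ for $t\ge1$.

Let $I=\{k<T:\theta_k\in\mathbb B\}$, and let $M$ be a large constant times $b$. By \eqref{eq:noise}, condition \eqref{eq:bern} holds for each of
\[
\pm\xi_{k,j}\one_{k\in I},\qquad-\ip{\xi_k}{\delta_k}\one_{k\in I},\qquad b^{-1}|\xi_k|^2\one_{k\in I}.
\]
It also holds for $X_k=\big(c_0(1+|\tilde g_k|)-\ip{\tilde g_k}{\delta_k}\big)\one_{k\notin I}$. Indeed, for $k\notin I$, \eqref{eq:drift} gives $\E_kX_k\le-c_0(1+\E_k|\tilde g_k|)$, while $|X_k|\le Cb$ and $\E_kX_k^2\le Cb(1+\E_k|\tilde g_k|)$.

Put $\Phi=\sum_{k\in I}|\delta_k|^2$ and $\Psi=\sum_{k\notin I}(1+|\tilde g_k|)$, with all sums over $k<T$. Using \eqref{eq:taylor}, we conclude that with probability at least $1-(2d+3)e^{-t}$,
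\begin{gather*}
\Big|\sum_{k\in I}\xi_k\Big|\le Cbt,\qquad
\sum_k\ip{\tilde g_k}{\delta_k}\ge\mu\Phi+c_0\Psi-Cbt,\\
\Big(\sum_k|\tilde g_k|^2\Big)^{1/2}\le C\sqrt\Phi+Cb\sqrt t+\sqrt{b\Psi}.
\end{gather*}

\emph{Step 4: the averaged iterate.} Work on this event, and let $\Sigma=\sum_k\tilde g_k$. Lemma~\ref{lem:regret} holds for all $u$ at once, so we may take $u=\theta^\star-r\Sigma/|\Sigma|$, with $u=\theta^\star$ if $\Sigma=0$. With $g''=0$, $n=T$ and $\varepsilon\sqrt T\le b$, it gives
\[
\mu\Phi+c_0\Psi+r|\Sigma|\le C\big(\sqrt\Phi+\sqrt{b\Psi}+bt\big).
\]
By Young's inequality, $\Phi+\Psi+|\Sigma|\le Cbt$. For $k\in I$ we have $|H\delta_k-\tilde g_k+\xi_k|\le C|\delta_k|^2$. For $k\notin I$ we have $|H\delta_k-\tilde g_k|\le C(1+|\tilde g_k|)$. Summing,
\[
\mu T|\bar\theta_T-\theta^\star|\le\Big|H\sum_k\delta_k\Big|\le|\Sigma|+\Big|\sum_{k\in I}\xi_k\Big|+C(\Phi+\Psi)\le Cbt .
\]
Since $b/T=(NT)^{-1/2}$, we have shown that
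\[
\Prob\big(|\bar\theta_T-\theta^\star|>Ct/\sqrt{NT}\big)\le(2d+3)e^{-t}\qquad\text{for all }t\ge1 .
\]
Together with \eqref{eq:taylor}, this yields
\[
\E\min\{\rho(\bar\theta_T)-\rho^\star,N\}\le C\,\E|\bar\theta_T-\theta^\star|^2+N\,\Prob(\bar\theta_T\notin\mathbb B)\le\frac C{NT}+CNe^{-c\sqrt{NT}}\le\frac{C'}{NT}.
\]
The bound on the MSE follows from Lemma~\ref{lem:mse} with $\ell=\infty$, because the MSE never exceeds $4\|\phi\|_\infty^2$.
\end{proof}

\end{document}
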